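\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\At}{(A^{(w)})^\top}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Convergence Proof for Adversary-Robust\\
Learning with Asynchronous Signed Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that FAR-SIGN, the asynchronous
adversary-resilient method of Paul et al., converges almost surely to the
stationary set of a smooth nonconvex objective. The original proof passes
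through two-timescale stochastic recursive inclusions. Ours uses neither a
continuous-time limit nor a martingale convergence theorem. Two telescoping
sums of expectations show that the stepsize-weighted gradient norms are
summable. The objective and the squared gradient norm then have finite total
variation along almost every run, and the theorem follows. The proof covers
first- and zeroth-order feedback with stale iterates, under slightly weaker
hypotheses than the original. A weighted form of the same argument gives the
three known convergence rates.
\end{abstract}

\section{Introduction}

A server that learns from many workers must cope with replies that are noisy,
late, or deliberately false. Comparing replies with one another limits the
damage, but forces the server to wait. A method that acts on each reply as it
arrives avoids the wait, at the price of a harder analysis: an individual step
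may be controlled by an adversary and may increase the objective.

Sign-based methods address this problem through redundancy in the directions
that workers measure. Ganesh et al.~\cite{ganesh} combined a recovery condition
of Fawzi et al.~\cite{fawzi} with two-timescale averaging for mean estimation,
and Roy et al.~\cite{roy} obtained rates for that problem. Paul et
al.~\cite{paul} extended the approach to nonconvex optimization with FAR-SIGN.
Their main theorem, \cite[Theorem~2.3]{paul}, is almost-sure convergence to the
stationary set. Their proof, the only one we know, applies the Robbins--Siegmund
theorem~\cite{rs} twice to obtain tracking and stability. It then studies a
limiting differential inclusion and transfers its behavior to the iterates by a
theorem of Yaji and Bhatnagar~\cite{yaji}.

\begin{table}[ht]
\centering
\caption{\textbf{Comparison of proof ingredients.}
Legend: RS = Robbins--Siegmund theorem; DI = differential inclusion.}
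\label{tab:compare}
\smallskip\small
\begin{tabular}{lll}
\toprule
Task & Paul et al.~\cite{paul} & This paper\\
\midrule
Tracking & RS & one deterministic recursion\\
Bounded iterates & RS & summable increments of $f(x_n)$\\
Noise on both timescales & martingale convergence & not needed\\
Well-posedness of the DI & two Marchaud maps & not needed\\
Limit sets of the DI & invariance principle~\cite{cortes} & not needed\\
Stationarity & two-timescale theorem~\cite{yaji}
  & summable increments of $\|\nabla f(x_n)\|^2$\\
Rates & unrolled recursion & one weighted sum\\
\bottomrule
\end{tabular}
\end{table}

Direct arguments are well established in settings without adversaries, and we
draw on them. Our tracking recursion is an asynchronous version of Wang et
al.~\cite[Lemma~2]{wang}. Descent up to a tracking error is also the basis of
the analysis of normalized momentum by Cutkosky and Mehta~\cite{cm}. That a
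slowly varying sequence with a finite weighted sum tends to zero is
classical~\cite{alber}; see \cite{bt,lo} for such arguments for gradient
methods. The closest in structure is the analysis of Muon by Li and
Tan~\cite{lt}, which combines these three ideas for polynomial stepsizes.
There, feedback is fresh and the descent inequality holds on every path. Here,
it holds only after averaging over the responding worker. Our treatment of
adversaries comes from \cite[Lemma~2]{ganesh} and \cite{paul}, and the counting
bound for delays comes from \cite{paul}. We prove all the estimates that we use.

Our contribution is to show that these elementary ingredients suffice for
FAR-SIGN (Table~\ref{tab:compare}). The \textbf{main points} are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Almost-sure convergence}: We keep the negative term of the descent
inequality, which the stability argument of \cite{paul} leaves unused. Its
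summability gives both boundedness and stationarity through a single pathwise
estimate.
\item \textbf{Weaker hypotheses}: We need neither a second derivative of $f$ nor
the condition that the ratio of the two stepsizes tends to zero.
\item \textbf{Convergence rates}: The same two lemmas give the
$O(n^{-1/4+\epsilon})$, $O(n^{-1/6+\epsilon})$, and $O(n^{-1/2+\epsilon})$ rates
of \cite{paul}. They also give almost-sure convergence for the stepsizes that
attain these rates, which lie outside the scope of \cite[Theorem~2.3]{paul}.
\end{enumerate}

\section{Problem Setup, the FAR-SIGN Algorithm, and Main Results}

We recall the model and algorithm of \cite{paul} and then state the results.

\subsection{Problem Setup}

A server minimizes $f:\R^d\to\R$ with the help of $N$ workers. Those in a fixed,
unknown set $\cA\subseteq[N]$ are adversarial, and the others are honest. Worker
$w$ has a matrix of directions
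$A^{(w)}=[a_1^{(w)}\cdots a_m^{(w)}]\in\R^{d\times m}$, so there are $M:=mN$
worker-direction pairs. At time $n$, worker $w$ holds the stale iterate
$\hat x_n^{(w)}:=x_{n-\tau_n^{(w)}}$, where $x_k:=x_0$ for $k<0$. If it is
honest, its potential reply in direction $a=a_i^{(w)}$ is
\[
Y_n^{(w)}(i)=
\begin{cases}
a^\top\widetilde\nabla f(\hat x_n^{(w)}) & \text{(first order)},\\[1ex]
\dfrac{\widehat f(\hat x_n^{(w)}+\lambda_na)
      -\widehat f(\hat x_n^{(w)}-\lambda_na)}{2\lambda_n}
  & \text{(zeroth order)}.
\end{cases}
\]
Here $\widetilde\nabla f$ and $\widehat f$ are noisy oracles, and $\lambda_n>0$
is deterministic. Adversarial replies are arbitrary.

\subsection{The FAR-SIGN Algorithm}

Fix $x_0\in\R^d$ and deterministic stepsizes $\alpha_n,\beta_n>0$, and let
$y_0^{(w)}=0\in\R^m$. At time $n$, one pair $(l_n,i_n)$ responds, and the server
sets
\begin{align}
x_{n+1}&=x_n-\alpha_n\,a_{i_n}^{(l_n)}\sign\bigl(y_n^{(l_n)}(i_n)\bigr),
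\label{eq:x}\\
y_{n+1}^{(w)}(i)&=
\begin{cases}
(1-\beta_n)y_n^{(w)}(i)+\beta_nY_n^{(w)}(i), & (w,i)=(l_n,i_n),\\
y_n^{(w)}(i), & \text{otherwise}.
\end{cases}
\label{eq:y}
\end{align}
Let $\cF_n:=\sigma(x_k,y_k^{(w)},\tau_k^{(w)}:k\le n,\ w\in[N])$. As in
\cite{paul}, conditionally on $\cF_n$ the pair $(l_n,i_n)$ is uniform on
$[N]\times[m]$ and independent of the oracle noise at time $n$.

\subsection{Main Results: Almost-Sure Convergence and Rates}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and set
$\bar A:=\max_w\|A^{(w)}\|$.

\begin{assumption}[\textbf{Objective}]\label{a:f}
The function $f$ is coercive and differentiable, and $\nabla f$ is
$L$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Feedback noise}]\label{a:noise}
Given $\cF_n$, each oracle error of an honest worker at time $n$ has mean zero.
In the first-order model, $\|\widetilde\nabla f-\nabla f\|^2$ has conditional
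mean at most $\sigma^2$. In the zeroth-order model, $|\widehat f-f|^2$ has
conditional mean at most $K$ at each of the two query points.
\end{assumption}

We call zeroth-order noise \emph{coupled} if the errors at the two query points
are equal.

\begin{assumption}[\textbf{Stepsizes}]\label{a:step}
We have $\sum_n\alpha_n=\infty$ and
$\sum_n(\alpha_n^2+\beta_n^2+\alpha_n^2/\beta_n)<\infty$. In the zeroth-order
model, also $\sum_n(\beta_n^2/\lambda_n^2+\beta_n\lambda_n)<\infty$.
\end{assumption}

\begin{assumption}[\textbf{Staleness}]\label{a:delay}
The delays $\tau_n^{(w)}$ are nonnegative integers. For $n\ge1$, they are all
almost surely bounded by one random variable $\tau$ with $\E\tau^2<\infty$.
\end{assumption}

\begin{assumption}[\textbf{Directional robustness}]\label{a:robust}
For every $x\ne0$,
\[
\phi(x):=\sum_{w\notin\cA}\|\At x\|_1-\sum_{w\in\cA}\|\At x\|_1>0.
\]
\end{assumption}

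By compactness, $\eta:=\min_{\|x\|_1=1}\phi(x)$ is positive. By homogeneity,
$\phi(x)\ge\eta\|x\|_1$ for all $x$.

\begin{theorem}[Almost-sure convergence]\label{thm:as}
Under Assumptions~\ref{a:f}--\ref{a:robust}, in either feedback model, the
following hold almost surely: $(x_n)$ is bounded, $f(x_n)$ converges,
$\nabla f(x_n)\to0$, and
\[
\dist(x_n,\Xs)\to0,\qquad\text{where }\Xs:=\{x:\nabla f(x)=0\}.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem~2.3]{paul}. That statement also lists $f\in C^2$,
$\alpha_n/\beta_n\to0$, $\sum_n\beta_n=\infty$, a rank condition, and
Assumption~\ref{a:robust} for every set of at most $|\cA|$ workers. We use none
of these.
\end{remark}

\begin{theorem}[Rates]\label{thm:rate}
Let Assumptions~\ref{a:f}, \ref{a:noise}, \ref{a:delay}, and \ref{a:robust}
hold. Fix $\kappa\in[1/M,1]$ and $\lambda>0$, and use a schedule from the table
below with $\epsilon>0$, $\gamma>0$, and $0<\epsilon'<\epsilon$.
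\begin{center}\upshape\small
\begin{tabular}{lllll}
\toprule
Feedback & $\alpha_n/\kappa$ & $\beta_n/\kappa$ & $\lambda_n/\lambda$ & $\gamma$\\
\midrule
First order & $(n+1)^{-3/4-\epsilon}$ & $(n+1)^{-1/2}$ & -- & $1/4-\epsilon$\\
Zeroth order & $(n+1)^{-5/6-\epsilon}$ & $(n+1)^{-2/3}$ & $(n+1)^{-1/6}$
  & $1/6-\epsilon$\\
Zeroth order, coupled & $(n+1)^{-1/2-\epsilon}$ & $(n+1)^{-\epsilon'}$
  & $(n+1)^{-1/2}$ & $1/2-\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
Then the conclusions of Theorem~\ref{thm:as} hold, and for all $n\ge1$,
\begin{equation}\label{eq:rate}
\frac{\sum_{k=1}^n\alpha_k\E\|\nabla f(x_k)\|_1}{\sum_{k=1}^n\alpha_k}
\le C_0\,\frac N\eta\Bigl(m^{3/2}N+\frac m\kappa\Bigr)(n+1)^{-\gamma}.
\end{equation}
The constant $C_0$ depends only on $\epsilon,\epsilon',\lambda$ and on upper
bounds for $L$, $\bar A$, $\sigma$, $K$, $\E\tau^2$, $\|\nabla f(x_0)\|$, and
$f(x_0)-\inf f$.
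\end{theorem}

\begin{remark}\label{rem:scale}
Theorems~2.5 and~2.7 of \cite{paul} state the bound
$Cm^{3/2}N(n+1)^{-\gamma}$ with $C$ unspecified. Their stepsizes, inserted in
\eqref{eq:x}--\eqref{eq:y}, correspond to $\kappa=1/M$, and \eqref{eq:rate} gives
their bound with $C=2C_0\sqrt m\,N/\eta$. Their appendix multiplies both
increments by $mN$, which corresponds to $\kappa=1$. In that normalization we get
$C=2C_0N/\eta$, in line with the factor $|\cA^c|/\eta$ in their constant.
Remark~\ref{rem:sharp} shows that the extra $\sqrt m$ for $\kappa=1/M$ is
unavoidable.
\end{remark}

\section{Outline of the Proofs}

We describe the ideas here. The appendices contain the complete proofs.

\subsection{Outline for Theorem~\ref{thm:as}}

Write $g_n:=\nabla f(x_n)$ and $e_n^{(w)}:=y_n^{(w)}-\At g_n$. There are three
steps.

\emph{Step 1 (Tracking).} Averaging contracts the mean-square error of an honest
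worker, and the disturbances are summable. Telescoping gives
$\sum_n\beta_n\E\|e_n^{(w)}\|^2<\infty$. Since $\sum_n\alpha_n^2/\beta_n<\infty$,
Cauchy--Schwarz gives $\sum_n\alpha_n\E\|e_n^{(w)}\|<\infty$.

\emph{Step 2 (Descent).} On average over the responding pair, $f$ decreases by
at least $\eta\alpha_n\|g_n\|_1/M$, up to errors that are summable by Step~1.
Since $f$ is bounded below, $\sum_n\alpha_n\|g_n\|$ has finite mean and is
therefore almost surely finite.

\emph{Step 3 (Finite variation).} Every step has length $O(\alpha_n)$, whoever
responds. Hence the increments of both $f(x_n)$ and $\|g_n\|^2$ are
$O(\alpha_n\|g_n\|+\alpha_n^2)$, and both sequences converge by Step~2. The first
limit gives boundedness. The second is zero because $\sum_n\alpha_n=\infty$.

\subsection{Outline for Theorem~\ref{thm:rate}}

Each schedule has $\sum_{k\le n}\alpha_k$ of order $n^\gamma$, so the rate
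follows once $\sum_n\alpha_n\E\|g_n\|_1$ is finite. The disturbances in Step~1
may now be of order $1/n$. Multiplying the recursion by $(n+1)^{-\epsilon}$
before telescoping restores summability, and Steps~2 and~3 are unchanged.

\section{Conclusion and Future Work}

The almost-sure convergence of FAR-SIGN and its three rates all follow from the
finiteness of one series, $\sum_n\alpha_n\E\|\nabla f(x_n)\|_1$. Adversarial
choices and the discontinuity of the sign enter only through a one-step
inequality, so no set-valued dynamics are required.

Like \cite{paul}, we obtain convergence to a set and assume that arrivals are
uniform given the past. It would be useful to know when the iterates converge
to a single point, and how much control over the arrival order an adversary can
be allowed.

\begin{thebibliography}{99}\small

\bibitem{alber} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov.
On the projected subgradient method for nonsmooth convex optimization in a
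Hilbert space. \emph{Mathematical Programming}, 81, 1998.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem{cortes} J.~Cort\'es. Discontinuous dynamical systems.
\emph{IEEE Control Systems Magazine}, 28(3), 2008.

\bibitem{cm} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD.
In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi.
Secure estimation and control for cyber-physical systems under adversarial
attacks. \emph{IEEE Transactions on Automatic Control}, 59(6), 2014.

\bibitem{ganesh} S.~Ganesh, A.~Reiffers-Masson, and G.~Thoppe.
Online learning with adversaries: A differential-inclusion analysis.
In \emph{IEEE CDC}, 2023. arXiv:2304.01525.

\bibitem{lt} P.~Li and V.~Y.~F. Tan.
Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations.
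arXiv:2610.34158, 2026.

\bibitem{lo} X.~Li and F.~Orabona.
On the convergence of stochastic gradient descent with adaptive stepsizes.
In \emph{AISTATS}, 2019. arXiv:1805.08114.

\bibitem{paul} A.~K. Paul, N.~Roy, N.~Talagani, S.~Ganesh, G.~Thoppe, and
A.~Reiffers-Masson. Adversary-robust learning from fully asynchronous
directional derivative estimates. arXiv:2605.09337, 2026.

\bibitem{rs} H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem{roy} N.~Roy, V.~Halder, G.~Thoppe, A.~Reiffers-Masson, M.~Dhanakshirur,
Naman, and A.~Azor. Tight convergence rates for online distributed linear
estimation with adversarial measurements. arXiv:2604.06282, 2026.

\bibitem{wang} M.~Wang, E.~X. Fang, and H.~Liu.
Stochastic compositional gradient descent: Algorithms for minimizing
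compositions of expected-value functions.
\emph{Mathematical Programming}, 161, 2017. arXiv:1411.3803.

\bibitem{yaji} V.~G. Yaji and S.~Bhatnagar.
Stochastic recursive inclusions in two timescales with nonadditive
iterate-dependent Markov noise.
\emph{Mathematics of Operations Research}, 45(4), 2020.

\end{thebibliography}

\appendix

\section{Preliminaries}

Assumptions~\ref{a:f}, \ref{a:noise}, \ref{a:delay}, and \ref{a:robust} are in
force throughout the appendices. Assumption~\ref{a:step} is used only in
Section~\ref{s:finish}. Recall that $g_n=\nabla f(x_n)$ and
$e_n^{(w)}=y_n^{(w)}-\At g_n$, and put $c:=L\bar A^2$. Integrating the Lipschitz
gradient along a segment gives
\begin{equation}\label{eq:taylor}
|f(x+h)-f(x)-\nabla f(x)^\top h|\le\tfrac L2\|h\|^2 .
\end{equation}
By \eqref{eq:x}, on every sample path,
\begin{equation}\label{eq:move}
\|x_{n+1}-x_n\|\le\bar A\alpha_n,\qquad \|g_{n+1}-g_n\|\le L\bar A\alpha_n .
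\end{equation}
In particular, each $x_n$ is a bounded random vector. Honest replies and honest
averages are therefore square integrable, so every expectation at a fixed time
below is finite.

To treat the feedback models together, set $\lambda_n:=0$ and
$v_n:=\bar A^2\sigma^2$ in the first-order model. In the zeroth-order model, set
$v_n:=K/\lambda_n^2$, or $v_n:=0$ if the noise is coupled.

\section{Proof of Almost-Sure Convergence (Theorem~\ref{thm:as})}

\subsection{The Tracking Inequality}

Fix an honest worker $w$ and omit its superscript. Let $u_n:=\E\|e_n\|^2$, and
let $s_n:=A^\top(\nabla f(\hat x_n)-g_n)$ be the error due to staleness. Define
\[
p_n:=\beta_n/M,\qquad
q_n:=p_n\bigl(\E\|s_n\|^2+m\beta_nv_n\bigr),\qquad
t_n:=c(\alpha_n+\beta_n\lambda_n).
\]

\begin{lemma}\label{lem:track}
We have
\begin{equation}\label{eq:delay}
\sum_n\E\|s_n\|^2\le c^2\,\E\tau^2\sum_n\alpha_n^2 .
\end{equation}
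Moreover, if $\beta_n\le1$, then for every $\theta>0$,
\begin{equation}\label{eq:track}
u_{n+1}\le(1+\theta)\bigl[(1-p_n)u_n+q_n+t_n^2/\theta\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The vector $g_n-\nabla f(\hat x_n)$ is a sum of at most $\tau$ consecutive
gradient increments. By \eqref{eq:move} and Cauchy--Schwarz,
\[
\|s_n\|^2\le c^2\tau\sum_{k\ge0:\ 1\le n-k\le\tau}\alpha_k^2 .
\]
Each $k$ occurs for at most $\tau$ values of $n$. Summing over $n$ and taking
expectations gives \eqref{eq:delay}.

Next, write the vector of potential replies as
\[
Y_n=A^\top g_n+s_n+\delta_n+\xi_n,\qquad \xi_n:=Y_n-\E[Y_n\mid\cF_n].
\]
The finite-difference error $\delta_n$ vanishes in the first-order model. In the
zeroth-order model, \eqref{eq:taylor} with $h=\pm\lambda_na_i$ gives
$|\delta_n(i)|\le c\lambda_n$. Assumption~\ref{a:noise} gives
$\E[\xi_n(i)^2\mid\cF_n]\le v_n$ in every case. Define $z_n\in\R^m$ by
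\[
z_n(i):=
\begin{cases}
(1-\beta_n)e_n(i)+\beta_ns_n(i)+\beta_n\xi_n(i), & (w,i)=(l_n,i_n),\\
e_n(i), & \text{otherwise}.
\end{cases}
\]
Given $\cF_n$, the vectors $e_n$ and $s_n$ are fixed, $\xi_n$ is centered, and
the first case occurs with probability $1/M$, independently of $\xi_n$. Hence
\begin{align*}
\E[\|z_n\|^2\mid\cF_n]
&\le\Bigl(1-\frac1M\Bigr)\|e_n\|^2
 +\frac1M\Bigl(\|(1-\beta_n)e_n+\beta_ns_n\|^2+m\beta_n^2v_n\Bigr)\\
&\le(1-p_n)\|e_n\|^2+p_n\bigl(\|s_n\|^2+m\beta_nv_n\bigr),
\end{align*}
where the second line uses convexity of $\|\cdot\|^2$. Thus
$\E\|z_n\|^2\le(1-p_n)u_n+q_n$.

By \eqref{eq:y}, $e_{n+1}$ is obtained from $z_n$ by adding
$A^\top(g_n-g_{n+1})$ and, in at most one coordinate $i$, the term
$\beta_n\delta_n(i)$. So $\|e_{n+1}\|\le\|z_n\|+t_n$. Now apply
$(r+t)^2\le(1+\theta)(r^2+t^2/\theta)$ and take expectations.
\end{proof}

\subsection{The Descent Inequality}

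\begin{lemma}\label{lem:descent}
With $u_n^{(w)}=\E\|e_n^{(w)}\|^2$, we have
\begin{equation}\label{eq:descent}
\eta\sum_n\alpha_n\E\|g_n\|_1
\le M\Bigl(f(x_0)-\inf f+\frac c2\sum_n\alpha_n^2\Bigr)
 +2\sqrt m\sum_{w\notin\cA}\sum_n\alpha_n\sqrt{u_n^{(w)}} .
\end{equation}
\end{lemma}

\begin{proof}
For real $r$ and $y$, we have $r\sign(y)\ge-|r|$ and
$r\sign(y)\ge|r|-2|y-r|$. The second bound is clear if $ry>0$. Otherwise
$|y-r|\ge|r|$, and it follows from the first. Apply the first bound to each
adversarial pair and the second to each honest pair, with
$r=g_n^\top a_i^{(w)}$ and $y=y_n^{(w)}(i)$. This gives
\[
\sum_{w,i}g_n^\top a_i^{(w)}\sign\bigl(y_n^{(w)}(i)\bigr)
\ge\phi(g_n)-2\sum_{w\notin\cA}\|e_n^{(w)}\|_1
\ge\eta\|g_n\|_1-2\sqrt m\sum_{w\notin\cA}\|e_n^{(w)}\| .
\]
All the averages $y_n^{(w)}$, including the adversarial ones, are
$\cF_n$-measurable, and $(l_n,i_n)$ is conditionally uniform. The left side
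therefore equals $-(M/\alpha_n)\,\E[g_n^\top(x_{n+1}-x_n)\mid\cF_n]$. By
\eqref{eq:taylor}, \eqref{eq:move}, and Jensen's inequality,
\[
\E f(x_{n+1})\le\E f(x_n)
-\frac{\alpha_n}M\Bigl(\eta\,\E\|g_n\|_1
  -2\sqrt m\sum_{w\notin\cA}\sqrt{u_n^{(w)}}\Bigr)+\frac c2\alpha_n^2 .
\]
Sum over $n$. The infimum of $f$ is finite because $f$ is continuous and
coercive.
\end{proof}

\subsection{Completion of the Proof}\label{s:finish}

\emph{Step 1 (Tracking).} Fix an honest worker. By Assumption~\ref{a:step}, there
is an $n_0$ such that $\beta_n\le1$ for $n\ge n_0$. For these $n$, use
\eqref{eq:track} with $\theta_n:=p_n/2+\beta_n\lambda_n$ to get
\begin{equation}\label{eq:rec}
u_{n+1}\le(1+\beta_n\lambda_n)u_n-\tfrac12p_nu_n+r_n,
\qquad r_n:=(1+\theta_n)(q_n+t_n^2/\theta_n).
\end{equation}
The sequence $(\theta_n)$ is bounded, and Cauchy--Schwarz gives
$t_n^2/\theta_n\le c^2(2M\alpha_n^2/\beta_n+\beta_n\lambda_n)$. Hence
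$\sum_nr_n<\infty$ by \eqref{eq:delay} and Assumption~\ref{a:step}. Dropping the
negative term in \eqref{eq:rec} shows that, for $n\ge n_0$,
\[
u_n\le\Bigl(u_{n_0}+\sum_kr_k\Bigr)\exp\Bigl(\sum_k\beta_k\lambda_k\Bigr).
\]
So $\sum_n\beta_n\lambda_nu_n<\infty$, and summing \eqref{eq:rec} gives
$\sum_n\beta_nu_n<\infty$. Therefore
\[
\sum_n\alpha_n\sqrt{u_n}
\le\Bigl(\sum_n\frac{\alpha_n^2}{\beta_n}\Bigr)^{1/2}
   \Bigl(\sum_n\beta_nu_n\Bigr)^{1/2}<\infty .
\]

\emph{Step 2 (Descent).} Lemma~\ref{lem:descent} now gives
$\sum_n\alpha_n\E\|g_n\|_1<\infty$. By monotone convergence and
$\|\cdot\|\le\|\cdot\|_1$,
\begin{equation}\label{eq:key}
\sum_n\alpha_n\|g_n\|<\infty\qquad\text{almost surely}.
\end{equation}

\emph{Step 3 (Finite variation).} Fix a path on which \eqref{eq:key} holds. Then
$D_n:=\bar A\alpha_n\|g_n\|+c\alpha_n^2/2$ is summable. By \eqref{eq:taylor} and
\eqref{eq:move},
\begin{align*}
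|f(x_{n+1})-f(x_n)|&\le D_n,\\
\bigl|\,\|g_{n+1}\|^2-\|g_n\|^2\bigr|
&\le2\|g_n\|\,\|g_{n+1}-g_n\|+\|g_{n+1}-g_n\|^2\le2LD_n .
\end{align*}
Thus $f(x_n)$ and $\|g_n\|$ have finite limits. The limit of $\|g_n\|$ is zero,
by \eqref{eq:key} and $\sum_n\alpha_n=\infty$. Since $f$ is coercive, $(x_n)$ is
bounded. Since $\nabla f$ is continuous, every cluster point of $(x_n)$ lies in
$\Xs$. Hence $\dist(x_n,\Xs)\to0$. \qed

\section{Proof of the Convergence Rates (Theorem~\ref{thm:rate})}

We write $\lesssim$ for an inequality up to a constant with the dependence
allowed for $C_0$. Let $\rho_n:=(n+1)^{-\epsilon}$. Each of the three sequences
below is either zero or proportional to the indicated power of $n+1$.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Feedback & $\alpha_n^2/(\rho_n\beta_n)$ & $\rho_n\beta_n^2v_n$
  & $\rho_n\beta_n\lambda_n^2$\\
\midrule
First order & $-1-\epsilon$ & $-1-\epsilon$ & vanishes\\
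Zeroth order & $-1-\epsilon$ & $-1-\epsilon$ & $-1-\epsilon$\\
Zeroth order, coupled & $-1-\epsilon+\epsilon'$ & vanishes
  & $-1-\epsilon-\epsilon'$\\
\bottomrule
\end{tabular}
\end{center}
Every exponent is less than $-1$, and each sequence carries a factor $\kappa$ or
$\kappa^2$. So each has sum $\lesssim\kappa$. Since $\rho_n,\beta_n\le1$, the
first sequence dominates both $\alpha_n^2$ and $\rho_n\alpha_n^2/\beta_n$. It
follows that $\sum_n\alpha_n^2\lesssim\kappa$ and
$\sum_n\rho_nt_n^2/\beta_n\lesssim\kappa$.

Fix an honest worker. Taking $\theta=p_n/2$ in \eqref{eq:track} gives, for all
$n\ge0$,
\[
\tfrac12p_nu_n\le u_n-u_{n+1}+2q_n+4t_n^2/p_n .
\]
Multiply by $2M\rho_n$ and sum, using
$\rho_n(u_n-u_{n+1})\le\rho_nu_n-\rho_{n+1}u_{n+1}$. With \eqref{eq:delay} and
$u_0\le\bar A^2\|g_0\|^2$, we obtain
\begin{align*}
\sum_n\rho_n\beta_nu_n
&\le2Mu_0+4\sum_n\rho_n\beta_n\bigl(\E\|s_n\|^2+m\beta_nv_n\bigr)
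  +8M^2\sum_n\frac{\rho_nt_n^2}{\beta_n}\\
&\lesssim M+m\kappa+M^2\kappa\lesssim M^2\kappa,
\end{align*}
where the last step uses $M\kappa\ge1$. By Cauchy--Schwarz,
\[
\sum_n\alpha_n\sqrt{u_n}
\le\Bigl(\sum_n\frac{\alpha_n^2}{\rho_n\beta_n}\Bigr)^{1/2}
   \Bigl(\sum_n\rho_n\beta_nu_n\Bigr)^{1/2}\lesssim M\kappa .
\]
Lemma~\ref{lem:descent} then yields
\[
\eta\sum_n\alpha_n\E\|g_n\|_1\lesssim M+\sqrt m\,NM\kappa
=\kappa N\Bigl(\frac m\kappa+m^{3/2}N\Bigr).
\]
Dividing by $\sum_{k=1}^n\alpha_k\ge n\alpha_n\ge\kappa(n+1)^\gamma/2$ proves
\eqref{eq:rate}. The last display also implies \eqref{eq:key}. Step~3 of
Section~\ref{s:finish} uses the stepsizes only through \eqref{eq:key},
$\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$, so it gives the
almost-sure conclusions as well. \qed

\begin{remark}\label{rem:sharp}
For $\kappa=1/M$, the term $m/\kappa=m^2N$ in \eqref{eq:rate} cannot be removed.
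Take $d=m$, $A^{(w)}=I_m$, and no adversaries, so that $\eta=N$. Let
$f(x)=\|x\|^2/(2m)$ and $x_0=(1,\dots,1)$, with no noise or delay. Then $C_0$ can
be chosen independently of $m$ and $N$. Each update changes only one coordinate,
so
\[
\|\nabla f(x_k)\|_1\ge1-\frac1m\sum_{j<k}\alpha_j
\ge1-\frac{k^\gamma}{\gamma m^2N}.
\]
The left side of \eqref{eq:rate} is thus at least $1/2$ as long as
$n^\gamma\le\gamma m^2N/2$.
\end{remark}

\end{document}
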